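# Heavy Nodes in a Small Neighborhood: Exact Algorithms in Linear Time for Unbalanced Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the *Heavy Nodes in a Small Neighborhood* (HNSN) problem, we are given a bipartite graph $\mathcal G(U,V,E)$ with non-negative weights on $V$, and we seek a set $S\subseteq V$ with the largest ratio of total weight to number of neighbors. Li et al. proved that linear programming solves HNSN exactly in polynomial time. The best bounds that follow from current flow algorithms exceed the input size by a polylogarithmic factor for polynomially bounded integer weights, and by a polynomial factor for real weights. We remove both factors when $U$ is sufficiently small. Let $r\le |U|$ be the maximum degree in $V$, and fix any $\delta>0$. For polynomially bounded integer weights, we give an algorithm that always returns an optimal solution and takes $O(|E|+r|U|^{2+\delta})$ expected time. For arbitrary real weights, with unit-cost arithmetic, we give an algorithm that takes $O(|E|+r|U|^{8+\delta})$ expected time and returns an optimal solution with probability at least $1-1/|E|$. The algorithms thus run in linear time when $|E|\ge r|U|^{2+\delta}$ and $|E|\ge r|U|^{8+\delta}$, respectively.

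**Index Terms**—Minimum $k$ union, densest subhypergraph, unbalanced bipartite flow, linear-time algorithms.

## I. INTRODUCTION

Choosing a prescribed number of sets so that their union is smallest is the NP-hard minimum $k$ union problem [2]. Li et al. [1] studied a variant in which the sets have weights and a ratio replaces the prescribed number.

*Problem 1 (HNSN [1]):* The input is a bipartite graph $\mathcal G(U,V,E)$ with no isolated node in $V$, and weights $w:V\to\mathbb R_{\ge0}$. The output is a non-empty $S\subseteq V$ maximizing $w(S)/|N(S)|$, where $w(S)=\sum_{v\in S}w(v)$ and $N(S)\subseteq U$ is the set of neighbors of $S$.

We write $k=|U|$, $m=|E|$, and $r=\max_{v\in V}|N(v)|$. In applications, $U$ is often a catalog and $V$ a log of transactions over it, so $V$ keeps growing while $U$ does not. One dataset in [1] has $|U|=458$ and $|V|=394{,}707$.

The main theorem of [1] states that a linear program solves HNSN exactly. Flows give faster algorithms [3]. For polynomially bounded integer weights, $O(\log m)$ maximum flows suffice, so the recent algorithm of Wice [4] gives $m\log^{O(1)}m$ expected time. For real weights, parametric flow in unbalanced networks gives $O(km\log(2+k^2/m))$ time [5]. In both bounds, the overhead multiplies the size of the input. We show that it can be replaced by an additive term that is polynomial in $k$.

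**Contributions:** Fix any $\delta\in(0,1]$.

1. We design SampleAbsorb, which solves HNSN exactly in $O(m+rk^{2+\delta})$ expected time for integer weights bounded by $m^{O(1)}$ (Theorem 1). Its output is always optimal. It scans the input a constant number of times in expectation, and it runs a flow algorithm only on small auxiliary networks.

2. We design SampleFold, which handles arbitrary real weights in $O(m+rk^{8+\delta})$ expected time, with error probability at most $1/m$ (Theorem 2). It uses only arithmetic operations and comparisons on the weights and does not need them sorted.

3. We extend both results to the multi-target problem of [1] (Corollary 1).

*Example 1:* Let $V$ consist of $k^{2.1}$ nodes of equal degree, with polynomially bounded integer weights. Theorem 1 gives $O(m)$ expected time, whatever that degree is.

TABLE I. EXACT ALGORITHMS FOR HNSN

| Algorithm | Weights | Time |
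|---|---|---|
| LP [1] | rational | polynomial |
| Flow reduction with [4] | integer, $m^{O(1)}$ | $m\log^{O(1)}m$, expected |
| **SampleAbsorb** | integer, $m^{O(1)}$ | $O(m+rk^{2+\delta})$, expected |
| Parametric flow [5] | real | $O(km\log(2+k^2/m))$ |
| **SampleFold** (error $\le 1/m$) | real | $O(m+rk^{8+\delta})$, expected |

Our bounds do not improve on earlier ones when the two sides have similar sizes. They are asymptotic, with constants that depend on $\delta$ and on the exponent bounding the integer weights. We report no experiments.

**Organization:** Section II sets up placements and flows. Section III gives a subroutine for flows of small value. Sections IV and V prove Theorems 1 and 2. Section VI treats multiple targets, Section VII discusses related work, and Section VIII concludes.

## II. PLACEMENTS AND FLOWS

We use a word RAM with $\Theta(\log m)$-bit words that draws a random word in constant time. We delete isolated nodes of $U$, so $k\le m$, and we assume $w(V)>0$. For a vector $a$ on $U$, let $a(T)=\sum_{u\in T}a(u)$.

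For $T\subseteq U$, let $f(T)$ be the total weight of the nodes $v$ with $N(v)\subseteq T$, and let
$$\lambda^*=\max_{\emptyset\ne T\subseteq U} f(T)/|T|.$$
We call a maximizer *optimal* and fix one, $T^*$. Every $S\subseteq V$ has $w(S)\le f(N(S))$, and the set $S=\{v:N(v)\subseteq T\}$ has $N(S)\subseteq T$. Thus $\lambda^*$ is the optimum of HNSN, and an optimal $T$ yields an optimal $S$ in $O(m)$ time (see also [1, Lemma 4]).

**Placements.** An *item* $i$ has a positive weight $w_i$, a neighborhood $N(i)\subseteq U$, and a location in $N(i)$. A *move* takes all or part of its weight to another node of $N(i)$, where it becomes an item with the same neighborhood. The *volume* of a collection of items is $\sum_i|N(i)|$. For a collection $A$, we define:

- $g_A(T)$, the weight of the items located in $T$ whose neighborhood is not contained in $T$;
- $c_A(u,u')$, for $u\neq u'$, the weight of the items located at $u$ whose neighborhood contains $u'$.

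For all $u\in T$ and $u'\notin T$,
$$c_A(u,u')\le g_A(T)\le\sum_{x\in T,\;x'\notin T}c_A(x,x').\tag{1}$$

A *placement* $P$ splits the weight of each $v\in V$ into items with neighborhood $N(v)$. Its *load* $a(u)$ is the weight located at $u$. Therefore
$$a(T)=f(T)+g_P(T).\tag{2}$$
In particular, $\lambda^*\le\max_u a(u)$. The *excess* of any vector $a$ over $\lambda$ is
$$X_\lambda(a)=\sum_{u\in U}\max\{a(u)-\lambda,0\}=\max_{T\subseteq U}\big(a(T)-\lambda|T|\big).$$

**Flows.** Let $b\in\mathbb R^U$ have positive part $b^+$ and negative part $b^-$. The network $\mathcal N(A,b)$ has the following arcs:

- from the source to each $u$, with capacity $b^+(u)$;
- from each $u$ to the sink, with capacity $b^-(u)$;
- from the location of each $i\in A$ to $i$, with capacity $w_i$;
- from $i$ to every other node of $N(i)$, with infinite capacity.

A flow prescribes moves of the items. The cheapest cut whose source side meets $U$ in $T$ has capacity $b^+(U)-b(T)+g_A(T)$. Hence the maximum flow value is
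$$\nu(A,b)=b^+(U)-\max_{T\subseteq U}\big(b(T)-g_A(T)\big).\tag{3}$$

*Lemma 1:* Let $a'$ result from a vector $a$ by the moves of a maximum flow in $\mathcal N(A,a-\lambda)$. Then $X_\lambda(a')=\max_T\big(a(T)-\lambda|T|-g_A(T)\big)$.

*Proof:* Entries that decrease stay at least $\lambda$, and entries that increase stay at most $\lambda$. So the excess falls by the flow value, and (3) gives the claim. $\square$

**Tools.** We use the following results on networks with $m'$ arcs.

- If all data are integers bounded by $C$, an integral minimum-cost flow can be found in $m'^{\,1+o(1)}\log^{O(1)}C$ time [6]. With unit costs, this also gives an acyclic integral maximum flow.
- With such integer lengths and no negative cycle, single-source distances can be found in $m'\log^{O(1)}(m'C)$ expected time [7].
- With real capacities, a maximum flow in a bipartite network with $O(k)$ nodes on one side can be found in $O(km'+k^3)$ time [5].

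Finally, let $Z$ be a sum of independent variables in $[0,Q]$, with mean $\mu$. For $0<\eta\le1$ and $t>0$,
$$\Pr\big[|Z-\mu|>\eta\mu+t\big]\le2\exp\big(-\eta t/(3Q)\big).\tag{4}$$
Indeed, for $x=\eta\mu+t$, Bernstein's inequality gives the exponent $x^2/(2Q\mu+2Qx/3)$, which is at least $\eta x/(3Q)$ because $\mu\le x/\eta$.

## III. MoveTokens ALGORITHM

MoveTokens computes a maximum flow of small value in time that does not depend on the volume of $A$. It uses *pair lists*: for each ordered pair $(u,u')$, we store $c_A(u,u')$ and a doubly linked list of the items that it counts. Building the lists takes time linear in the volume plus $k^2$. A move updates them in $O(r)$ time.

The *pair network* has the source and sink arcs of $\mathcal N(A,b)$, and an arc $(u,u')$ of capacity $c_A(u,u')$ for each pair. It counts an item once for each possible destination, so its flows need not be feasible in $\mathcal N(A,b)$. We use it only to select a small subnetwork.

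**Algorithm 1:** MoveTokens$(A,b)$.

1. Find an acyclic integral maximum flow $\phi$ in the pair network. Stop if its value is zero.
2. For each pair $(u,u')$, take the shortest prefix of its list with weight at least $\phi(u,u')$. For each item $i$ in the prefix, select the arcs $(u,i)$ and $(i,u')$.
3. Find an acyclic integral maximum flow in the subnetwork of $\mathcal N(A,b)$ formed by the selected arcs and the source and sink arcs.
4. Perform its moves, add the net change of weight at each $u$ to $b(u)$, and go to Line 1.

*Lemma 2:* Let the items of $A$ have integer weights and neighborhoods of size at most $r$, and let their pair lists be given. Let $b$ be integral with $b^+(U)\le\Phi$, where $\Phi\ge\max\{k,2\}$. Then MoveTokens performs at most $k\Phi$ moves. Each node $u$ has net loss at most $b^+(u)$ and net gain at most $b^-(u)$, and the net losses sum to $\nu(A,b)$. The algorithm uses $O(r\log\Phi)$ flow computations on $O(k\Phi)$ arcs each, and $O(rk\Phi\log\Phi)$ further time.

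*Proof:* Consider one iteration, and let $\nu$ be the current value of $\nu(A,b)$. Every flow in $\mathcal N(A,b)$ projects to a flow in the pair network. So the value $|\phi|$ satisfies $\nu\le|\phi|\le\Phi$.

Since $\phi$ is acyclic, $\sum_{u,u'}\phi(u,u')\le k\Phi$. Every item weighs at least 1, so the prefix for $(u,u')$ has at most $\phi(u,u')$ items. Both networks therefore have $O(k\Phi)$ arcs.

Distribute $\phi(u,u')$ over its prefix, giving each item at most its weight. An item lies in fewer than $r$ lists, so dividing this routing by $r$ makes it feasible in the subnetwork. Hence the flow of Line 3 has value $\theta\ge|\phi|/r\ge\nu/r$. As it is integral and acyclic, it prescribes at most $k\theta$ moves.

The quantity $g_A(T)$ equals the weight located in $T$ minus a term that moves do not affect. So Line 4 leaves $b(T)-g_A(T)$ unchanged. It moves each $b(u)$ toward zero without passing zero, and it lowers $b^+(U)$ by $\theta$. By (3), $\nu$ falls by exactly $\theta$.

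Thus the integer $\nu$ reaches zero after $O(r\log\Phi)$ iterations. Since $|\phi|/r\le\nu\le|\phi|$, this is exactly when the algorithm stops. The values $\theta$ sum to the initial $\nu\le\Phi$, which bounds the number of moves by $k\Phi$. Each iteration takes $O(k\Phi)$ further time, and each move takes $O(r)$. $\square$

## IV. SampleAbsorb ALGORITHM

In this section, the weights are integers bounded by $m^{O(1)}$. SampleAbsorb maintains a placement and works in stages. Each stage reduces the excess over the unknown $\lambda^*$ by a polynomial factor, so a constant number of stages suffices.

A stage replaces the light items by a sample, which makes the required flow small enough for Lemma 2. It then derives node prices from the sample and uses them to relocate all light items in one scan. Finally, it repairs the sampling error with a small reserve of items.

**Parameters.** Let $M=m+\lceil rk^{2+\delta}\rceil$, and let $K$ be the largest power of two not exceeding $M^{\delta/20}$. We assume that $M$ exceeds a suitable constant, as smaller instances can be solved by brute force. We have
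$$rk^2K^5\le M.\tag{5}$$
Indeed, if $M\le k^4$, then $K^5\le k^\delta$. Otherwise, $rk^2\le M^{3/4}$ and $K^5\le M^{1/4}$.

We multiply all weights by $k^4K^4$. From now on, distinct values of $f(T)/|T|$ differ by at least $k^2K^4$. Let $R$ be the least power of two that is at least $r^2w(V)$.

A stage has a parameter $q\ge1$, which is a power of two. We set
$$\eta=1/K,\qquad F=kK^4q,\qquad \beta=\eta F=kK^3q.$$
Its input is a placement $P$ with integer weights and load vector $a$.

**Algorithm 2:** Stage$(P,q)$.

1. *Split.* Split each item into a *heavy* item, whose weight is a multiple of $q$, and a *light* item, whose weight is less than $q$. Drop parts of weight zero.

2. *Sample.* For each light item $i$ independently, with probability $w_i/(Kq)$, create a *proxy* of weight $Kq$ with the location and neighborhood of $i$. Let $A$ consist of the heavy items and the proxies. For each light item $i$ and each $u\in N(i)$, draw an independent uniform cost $\xi_{iu}\in\{1,\dots,R\}$.

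3. *Balance.* Test an integer $\lambda$ as follows. Reject it if $X_\lambda(a)>F$. Otherwise, obtain $b$ by rounding each $a(u)-\lambda$ toward zero to a multiple of $q$, and run MoveTokens$(A,b)$ in units of $q$, with $\Phi=kK^4$. Let $a'$ be $a$ plus the net effect of all moves, including those of proxies. Accept if $X_\lambda(a')\le3\beta$, and reject otherwise. Undo the moves after each test.

   Use binary search on $\{0,\dots,w(V)\}$ to find an accepted $\lambda$ such that $\lambda=0$ or $\lambda-1$ is rejected. Redo the moves for this $\lambda$.

4. *Price.* Let $p(u)$ be the proxy weight now at $u$. Solve the transportation problem in which the proxy of $i$ supplies $Kq$ to the nodes $u\in N(i)$ at unit costs $\xi_{iu}$, and each $u$ receives $p(u)$. Compute prices $\pi\in\{-kR,\dots,0\}^U$ such that each proxy ships only to nodes minimizing $\xi_{iu}-\pi_u$.

   Discard the proxies. Move every light item $i$ to the node $\rho_\pi(i)\in N(i)$ minimizing $\xi_{iu}-\pi_u$, breaking ties by index. Let $a''$ be the resulting load vector.

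5. *Absorb.* Let $B$ contain the heavy items created by the moves of Line 3, and each light item independently with probability $4\eta$. Perform the moves of an integral maximum flow in $\mathcal N(B,a''-\lambda)$.

The stage is always well defined. The value $\lambda=w(V)$ is accepted, since it has excess zero. The moves of Line 3 give a feasible solution in Line 4.

For the prices, take the residual graph of an optimal solution, join a new source to all nodes by arcs of length zero, and let $\pi$ be the distances from it. Then $\pi_u\le\pi_i+\xi_{iu}$, with equality whenever $i$ ships to $u$. A simple path has at most $k$ negative arcs, so $-kR\le\pi_u\le0$.

We next list the estimates that the sample must satisfy. For $T\subseteq U$ and a price vector $\pi$, let $I$ and $J$ be the weights of the light items that $\rho_\pi$ takes into $T$ and out of $T$, respectively, from their locations after Line 1. Let $\tilde I$ and $\tilde J$ be the weights of the proxies of these items. Call a proxy *tied* if its minimum of $\xi_{iu}-\pi_u$ is attained more than once.

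*Lemma 3 (Sampling):* With probability $1-o(1)$, all of the following hold.

(I) For all $T$, before any move, $g_A(T)\ge(1-\eta)g_P(T)-\beta$.

(II) For all $T$ and all $\pi\in\{-kR,\dots,0\}^U$, we have $\tilde I\ge(1-\eta)I-\beta$ and $\tilde J\le(1+\eta)J+\beta$.

(III) For all such $\pi$, the tied proxies weigh at most $2\beta$.

(IV) For all $T$ and the $\pi$ of Line 4, the light items of $B$ that Line 4 moved into $T$ weigh at least $2\eta I-\beta$.

*Proof:* We apply (4) with $Q=Kq$ and $t=\beta$. Each application fails with probability at most $2\exp(-kK/3)$.

The proxies of a fixed set of light items have expected weight equal to the weight of that set. This gives (I), where heavy items are counted exactly. After conditioning on the costs $\xi$, it also gives (II).

For a fixed $\pi$, the minimum for an item is attained more than once with probability at most $\binom r2/R$. The weight of the tied proxies is therefore a sum of independent variables with mean at most $w(V)\binom r2/R\le1/2$. This gives (III).

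For (IV), condition on Lines 1 to 4. The weight in question has mean $4\eta I$, and $(1-\eta)4\eta I\ge2\eta I$.

There are $O(2^k(kR+1)^k)=M^{O(k)}$ applications in all. Since $K=M^{\Omega(1)}$, a union bound completes the proof. $\square$

*Lemma 4 (Progress):* If $X_{\lambda^*}(a)\le F$ and (I)–(IV) hold, the placement after the stage has excess at most $10F/K$ over $\lambda^*$.

*Proof:* We first show that Line 3 accepts every integer $\lambda\ge\lambda^*$. Such a $\lambda$ has $X_\lambda(a)\le F$. By (I) and (2), every $T$ satisfies
$$a(T)-\lambda|T|-g_A(T)\le(1-\eta)\big(f(T)-\lambda|T|\big)+\eta\big(a(T)-\lambda|T|\big)+\beta\le2\beta.$$
Rounding lowers at most $k$ capacities by less than $q$ each, so it lowers the maximum flow value by at most $kq\le\beta$. Lemmas 1 and 2 give $X_\lambda(a')\le3\beta$. Hence the chosen $\lambda$ satisfies
$$\lambda\le\lambda^*+1\quad\text{and}\quad X_\lambda(a')\le3\beta.\tag{6}$$

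Now fix $T$. Let $d$ be the net gain of proxy weight in $T$ during Line 3. Let $H$ be the heavy weight that was outside $T$ before Line 3 and is inside $T$ after it. The net losses in Line 3 sum to at most $F$. Thus $a(T)-F\le a'(T)\le a(T)+H+d$, and
$$-d\le H+F.\tag{7}$$

The transportation solution of Line 4 also gives $T$ a net gain of $d$. It sends each proxy that is not tied entirely to $\rho_\pi(i)$. By (III) and (II),
$$d\ge\tilde I-\tilde J-2\beta\ge(1-\eta)I-(1+\eta)J-4\beta.$$
Rearranging and using (7), we obtain
$$(1+\eta)(I-J-d)\le2\eta I+4\beta-\eta d\le2\eta I+\eta H+5\beta.$$
The vectors $a'$ and $a''$ include the same heavy moves, so $a''(T)-a'(T)=I-J-d$. Since the last bound is non-negative,
$$a''(T)\le a'(T)+2\eta I+\eta H+5\beta.\tag{8}$$

Any weight that entered $T$ has its former location in its neighborhood, and that location is outside $T$. By (IV),
$$g_B(T)\ge H+2\eta I-\beta.\tag{9}$$
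Combining (6), (8), and (9) gives $a''(T)-\lambda|T|-g_B(T)\le9\beta$ for every $T$. By Lemma 1, the final excess over $\lambda$ is at most $9\beta$. By (6), the final excess over $\lambda^*$ is at most $9\beta+k\le10\beta$. $\square$

*Lemma 5 (Cost):* If $P$ has volume $O(M)$ and $q\le M^{O(1)}$, the stage can be implemented in $O(M)$ expected time so that the new placement has volume $O(M)$. This does not require (I)–(IV).

*Proof:* Lines 1 and 2, the construction of the pair lists, the relocation in Line 4, and the choice of $B$ take $O(M)$ time in total. All numbers are bounded by $M^{O(1)}$, so a flow or distance computation on $m'$ arcs takes $m'M^{o(1)}$ expected time.

Line 3 makes $O(\log M)$ tests. By Lemma 2 and (5), they take $rk^2K^4M^{o(1)}\le M^{1+o(1)}/K$ time, including the undoing of moves.

The proxies and the light items of $B$ have expected volume $O(M/K)$. The heavy items of $B$ have volume at most $rk\Phi\le M/K$. So the network computations of Lines 4 and 5 also take $M^{1+o(1)}/K$ expected time. This is $o(M)$.

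Line 1 at most doubles the volume, and Line 3 adds at most $M/K$. In Line 5, consider the bipartite graph joining each item of $B$ to the nodes that will hold part of it. Before performing the moves, we shift weight around its cycles until it is a forest. This preserves loads and integrality, and takes logarithmic time per edge with dynamic trees [8]. The forest has fewer than $|B|+k$ edges, so Line 5 adds at most $rk$ to the volume. $\square$

It remains to extract an optimal set from a placement of small excess.

*Lemma 6 (Extraction):* Let a placement $P$ have $X_{\lambda^*}(a)\le F_0=kK^4/2$. Let $D$ be the digraph on $U$ whose arcs are the pairs with $c_P(u,u')>F_0$. Then some strongly connected component of $D$ is optimal.

*Proof:* By (2), $g_P(T^*)=a(T^*)-\lambda^*|T^*|\le F_0$. By (1), no arc leaves $T^*$. So $T^*$ contains a strongly connected component $C$ that no arc leaves. We have
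$$a(C)=a(T^*)-a(T^*\setminus C)\ge\lambda^*|C|-F_0,$$
and (1) gives $g_P(C)\le|C|(k-|C|)F_0$. By (2), $f(C)/|C|\ge\lambda^*-kF_0$. Since $kF_0<k^2K^4$, the set $C$ is optimal. $\square$

**Algorithm 3:** SampleAbsorb$(\mathcal G,w)$.

1. Place each $v\in V$ at any neighbor. Let $q$ be the least power of two that is at least $w(V)$.
2. While $q\ge1$, run Stage$(P,q)$ and set $q\leftarrow16q/K$.
3. Among the strongly connected components of $D$, find a component $C$ maximizing $f(C)/|C|$.
4. If $\max_u a(u)<f(C)/|C|+k^2K^4$, return $\{v:N(v)\subseteq C\}$. Otherwise, restart.

*Theorem 1:* For every fixed $\delta\in(0,1]$ and integer weights bounded by $m^{O(1)}$, SampleAbsorb returns an optimal solution to HNSN in $O(m+rk^{2+\delta})$ expected time.

*Proof:* Every placement has $\lambda^*\le\max_u a(u)$. If the test of Line 4 succeeds, then $\lambda^*-f(C)/|C|<k^2K^4$, so $C$ is optimal. The output is therefore always correct.

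One attempt has $O(\log w(V)/\log K)=O(1)$ stages. By Lemma 5, they take $O(M)$ expected time. Building $D$ and finding its components takes $O(M)$ time. The components are disjoint, so one scan of $E$ evaluates $f$ on all of them.

With probability $1-o(1)$, the events of Lemma 3 hold in every stage. In that case, the inequality $X_{\lambda^*}(a)\le kK^4q$, which holds initially, is preserved by Lemma 4. At the end $q\le1/2$, so the excess is at most $F_0$. By Lemma 6, $C$ is optimal. Also $\max_u a(u)\le\lambda^*+F_0$, so the test succeeds. The expected number of attempts is thus $O(1)$. $\square$

## V. SampleFold ALGORITHM

We now allow arbitrary non-negative real weights, with arithmetic operations and comparisons at unit cost. No fixed precision then identifies an optimal set. SampleFold instead learns implications of the form "if $u\in T^*$, then $u'\in T^*$", and uses them to merge nodes of $V$.

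We maintain a reflexive and transitive relation $\Rightarrow$ on $U$, initially the identity. Let $\mathrm{cl}(u)=\{u':u\Rightarrow u'\}$. The relation is *valid* if $\mathrm{cl}(u)\subseteq T^*$ for all $u\in T^*$.

A node $v\in V$ is *live* if no $u\in N(v)$ has $N(v)\subseteq\mathrm{cl}(u)$. Once such a $u$ exists, we *fold* $v$ into it, by adding $w(v)$ to a counter $h(u)$.

*Lemma 7:* As implications are added, each node can be folded as soon as it stops being live, in $O(m)$ total time plus $O(k^3)$ time per added implication.

*Proof:* We store the relation as a table and recompute its transitive closure after each addition. For each $v$, we keep a doubly linked list $L(v)$, initially $N(v)$. Whenever one of two consecutive entries implies the other, we delete an implied one. By transitivity, every node of $N(v)$ remains implied by some entry of $L(v)$.

If a single entry remains, we fold $v$ into it. Suppose instead that several remain and no deletion applies. If some $u\in N(v)$ implied all of $N(v)$, then an entry implying $u$ would imply its own neighbor in the list, a contradiction. So $v$ is live.

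For each pair of nodes of $U$, we keep a bucket of the list positions where they are consecutive. We process a bucket when its two nodes become comparable. A deletion removes at most two consecutive pairs and creates at most one, which is tested at once. Each deletion thus takes $O(1)$ time, and there are at most $m$ deletions. $\square$

Let $Z$ be the total live weight. The *folded instance* has, for each $u\in U$, one node of weight $h(u)$ and neighborhood $\mathrm{cl}(u)$. Let $f_0$ be its function $f$, and let $f_1$ be the function $f$ of the live nodes.

A node $v$ folded into $u$ satisfies $u\in N(v)\subseteq\mathrm{cl}(u)$. Hence, for a valid relation,
$$f_0(T)+f_1(T)\le f(T)\ \text{ for all }T,\qquad f_0(T^*)+f_1(T^*)=f(T^*).\tag{10}$$
So the optimum $\lambda_0$ of the folded instance satisfies $\lambda_0\le\lambda^*\le\lambda_0+Z$. This instance has $O(k)$ nodes. It can be solved with $O(k)$ maximum flows [9], and thus in $O(k^4)$ time.

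Let $\varepsilon=1/(4k^2)$ and $s=\lceil\varepsilon^{-2}(k+\log_2(2k^2m))\rceil$.

**Algorithm 4:** SampleFold$(\mathcal G,w)$.

1. Fold all nodes that are not live, and solve the folded instance. If $Z=0$, return $\{v:N(v)\subseteq T\}$ for an optimal set $T$ of that instance.
2. Draw $s$ live nodes independently, with probabilities proportional to their weights. Add them to a copy of the folded instance, each with weight $Z/s$ and its original neighborhood.
3. Call $\lambda$ *accepted* if this auxiliary instance has a placement of excess at most $\varepsilon Z$ over $\lambda$. Bisect $[\lambda_0,\lambda_0+Z]$, keeping the lower half exactly when the midpoint is accepted, until the length is at most $\varepsilon Z/k$. For the upper endpoint $\lambda$, compute a placement $P$ of minimum excess.
4. Among the pairs with $u\not\Rightarrow u'$, choose one maximizing $c_P(u,u')$. Add $u\Rightarrow u'$, close the relation transitively, and go to Line 1.

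*Lemma 8:* If the relation is valid before a round, it is valid after the round with probability at least $1-1/(k^2m)$.

*Proof:* Let $\tilde f$ be the function $f$ of the auxiliary instance. By Hoeffding's inequality and a union bound over the $2^k$ sets, with the stated probability,
$$|\tilde f(T)-f_0(T)-f_1(T)|\le\varepsilon Z\quad\text{for all }T.$$
Assume this event.

By (2) and Lemma 1, the minimum excess over $\lambda$ is $\max_T(\tilde f(T)-\lambda|T|)$, and one maximum flow attains it. By (10), it is at most $\varepsilon Z$ whenever $\lambda\ge\lambda^*$. So Line 3 ends with an accepted $\lambda\le\lambda^*+\varepsilon Z/k$. For the load vector $a$ of $P$, we get
$$g_P(T^*)=a(T^*)-\tilde f(T^*)\le\big(\lambda|T^*|+\varepsilon Z\big)-\big(\lambda^*|T^*|-\varepsilon Z\big)\le3\varepsilon Z<Z/k^2.$$

The sampled nodes are live and weigh $Z$ in total. Each of their items is located at some $u$ that fails to imply some $u'$ in its neighborhood. Therefore $\sum_{u\not\Rightarrow u'}c_P(u,u')\ge Z$, and the chosen pair has $c_P(u,u')\ge Z/k^2>g_P(T^*)$. By (1), we cannot have $u\in T^*$ and $u'\notin T^*$. Transitive closure preserves validity. $\square$

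*Theorem 2:* For every fixed $\delta\in(0,1]$ and arbitrary non-negative real weights, SampleFold takes $O(m+rk^{8+\delta})$ expected time with unit-cost arithmetic. It returns an optimal solution to HNSN with probability at least $1-1/m$.

*Proof:* Each round adds a new pair, so there are at most $k^2$ rounds. By Lemma 8, the relation stays valid with probability at least $1-1/m$. When $Z=0$, (10) shows that an optimal set of the folded instance is optimal for $f$.

For sampling, we store the live weights at the leaves of a tree of fan-out $\lceil m^{\delta/20}\rceil$ and constant depth, with subtree sums at the inner nodes. Folding a node updates the tree in $O(1)$ time. A sample takes $O(m^{\delta/20})$ expected time, by descending the tree and scanning the children with biased coins.

A round draws $s=O(k^5\log m)$ samples and computes $O(\log m)$ maximum flows. Each flow takes $O(k(rs+k^2))$ time by [5]. With Lemma 7, the total expected time is $O(m+rk^8m^{\delta/10})$. If $m\le k^{10}$, the second term is at most $rk^{8+\delta}$. Otherwise, it is at most $m$. $\square$

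## VI. MULTI-TARGET EXTENSION

For money laundering detection, [1] also considers a tripartite graph with sides $U,V,W$. The denominator of this problem, MHNSN, counts the neighbors of $S$ in both $U$ and $W$. Treating $U\cup W$ as one side gives an equivalent HNSN instance [1, Theorem 11].

*Corollary 1:* Theorems 1 and 2 hold for MHNSN, under the same assumptions, with $k=|U|+|W|$ and with $r$ the maximum total degree of a node in $V$.

## VII. RELATED WORK

**Related Problems:** HNSN is the weighted densest subhypergraph problem. Its flow and LP formulations go back to Goldberg [10] and Charikar [11], and placements are the solutions of the dual LP. Flow algorithms for hypergraphs and for HNSN appear in [9] and [3].

The closest bounds to ours are those obtained from [4] and [5] in Table I. Dadush et al. [12] solve real-weight closure problems in $n^{\omega+o(1)}$ time, but their $n$ counts both sides of the graph. Grigorescu and Taziki [13] give a linear-time approximation scheme for densest subgraph, which is not exact.

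Merging nodes with equal neighborhoods, as ContractDecompose [1] does, already gives an additive overhead. However, up to $\min\{2^k,k^r\}$ nodes can remain, whereas our additive terms are polynomial in $k$ for all $r$. The algorithms of [14], [15] for unbalanced transportation problems multiply the size of the large side by a polynomial in $k$.

**Related Techniques:** Several of our ingredients have precedents.

- Organizing the large side by pairs of nodes of the small side is used in [14], [15].
- Repeatedly approximating a decomposable submodular function by a graph is the approach of Axiotis et al. [16].
- Sampling in residual graphs is due to Karger and Levine [17].
- Learning prices from a sample, with random perturbations against ties, comes from online allocation [18], [19].
- The reserve in Line 5 of Algorithm 2 is inspired by the absorbing method [20].
- Learning implications between elements follows Iwata, Fleischer, and Fujishige [21], and the buckets of Lemma 7 resemble watched literals [22].

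Our contribution is to obtain exact solutions from these ideas with constant expected work per input edge, apart from the additive term. The main steps are the subnetwork selection of Lemma 2, the repair of the sampling error in Lemma 4, and the folding of Lemmas 7 and 8.

## VIII. CONCLUSION

We showed that HNSN can be solved exactly in linear expected time when $m\ge rk^{2+\delta}$ and the weights are polynomially bounded integers. For real weights, linear expected time suffices when $m\ge rk^{8+\delta}$, with unit-cost arithmetic and error probability at most $1/m$.

Lowering the exponent of $k$ in Theorem 1 below 2 would, for $r=2$, give a linear-time exact algorithm for densest subgraph on all $n$-node graphs with at least $n^{2-c}$ edges, for some $c>0$. We leave open whether the factor $r$ can be removed, whether real weights admit the bound of Theorem 1, and whether the algorithms can be derandomized.
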